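# Strategic Experimentation: The Undiscounted Case with a Calendar

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolton and Harris (2000) determine the highest aggregate pay-off of a stationary Markov equilibrium in their undiscounted Brownian bandit game. We let strategies depend on the date as well as the belief. For every number of players $N\ge2$ and every background quality $x_0>0$, we construct pure-strategy equilibria, for long finite horizons and for the infinite horizon, in which each player's pay-off approaches an explicit function. This function strictly exceeds the stationary maximum per player at every interior prior. We also bound all time-independent limits of equilibrium pay-offs. For two players the construction attains the bound. For more players the two differ only over an intermediate range of beliefs, and there by less than $1/N+1/(x_0+2)$ in terms of total experimentation.

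## 1. Introduction

Bolton and Harris (2000) study $N$ players who choose continually between a safe action and a risky action of unknown quality. The players observe one another's choices and results, together with a background signal of quality $x_0>0$, and they do not discount. Information is a public good, and too little of it is produced.

Bolton and Harris classify the equilibria in which actions depend on the current belief alone. They show that such an equilibrium maximizes the aggregate pay-off, at one prior or at all priors, exactly when it maximizes total experimentation, and they compute the maximal schedule. Keller and Rady (2020) extend the symmetric equilibrium to Lévy pay-offs and richer priors, again with stationary strategies. At the other extreme, Hörner, Klein and Rady (2022) show that the discounted game of Bolton and Harris (1999) has asymptotically efficient equilibria if actions are frequent and deviations can be punished.

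This paper keeps the Markov restriction and removes stationarity. One of the two justifications that Bolton and Harris give for their objective is a long finite horizon. With a finite horizon the date is pay-off relevant, so Markov strategies may depend on it. We find that this dependence continues to matter as the horizon recedes.

The stationary maximum can be described in terms of the incentive to experiment $\beta$. Total experimentation climbs from $k-1$ to $k$ as $\beta$ goes from $x_0+k-2+1/k$ to $x_0+k-1$. We show that equilibria in pure strategies approach the pay-off of the schedule in which $1/k$ is replaced by
$$\delta_k=\frac{N+x_0}{N(k+x_0)}.$$
Since $\delta_k<1/k$ for $k<N$, this pay-off is strictly higher at every interior prior.

We then bound every *steady* pay-off, meaning every time-independent limit of equilibrium pay-offs. Mixed and asymmetric equilibria are allowed, and all stationary equilibrium pay-offs are steady. With two players, the new schedule gives exactly the highest average steady pay-off, at all priors simultaneously. With more players, the schedule and the bound agree for $\beta\le x_0$, for $\beta\ge x_0+N-2$, and whenever $\beta-x_0$ is an integer. Elsewhere they differ by at most $\delta_2$. We do not close that gap.

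The new equilibria work as follows. Busy spells, in which $k$ players experiment, alternate with quiet spells, in which $k-1$ do. As a busy spell runs out, continuation pay-offs fall. This makes early information more valuable, and it sustains $k$ experimenters at beliefs at which a stationary equilibrium could not. Within a spell, the role of experimenter passes from player to player as the belief moves.

Taking turns over intervals of beliefs is familiar from Keller, Rady and Cripps (2005) and Keller and Rady (2010). To combine it with alternation over time we use convex integration (Gromov 1986; Müller and Šverák 2003). Related constructions for forward–backward diffusion equations are due to Höllig (1983) and Zhang (2006), and alternating between two directions of averaging recalls Aumann and Hart (1986). Our bound uses the compensated compactness of Murat (1978) and Tartar (1979).

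## 2. The Model

There are $N\ge2$ players. The safe action has mean flow pay-off $s$. The risky action has mean flow pay-off $l$ or $h$, where $l<s<h$, and $p$ is the common belief that it is $h$. Pay-offs are subject to independent Brownian noise of volatility $\sigma$.

Let $\alpha_i\in[0,1]$ be the probability with which player $i$ plays risky, and put $K=\sum_i\alpha_i$ and $X=x_0+K$. By Proposition 4 of Bolton and Harris (2000), the belief is a diffusion with generator $XL$, where
$$L=\tfrac12\Phi(p)\,\partial_{pp},\qquad \Phi(p)=\big(p(1-p)(h-l)/\sigma\big)^2 .$$

Define the affine functions
$$c(p)=s-(1-p)l-ph,\qquad e(p)=p(h-s).$$
Thus $c$ is the opportunity cost of experimenting and $s+e$ is the full-information pay-off. Player $i$'s flow pay-off falls short of the latter by $e+\alpha_ic$. The smallest possible shortfall is $n=\min\{e,e+c\}\ge0$. Let $\hat p$ be the zero of $c$. The incentive to experiment is $\beta=e/c$ for $p<\hat p$, and $\beta=\infty$ otherwise.

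If $q$ is Borel and $|q(p)|\le Cp(1-p)$, we write
$$\mathcal Gq(p)=-\int_0^1\frac{2\min\{p,y\}(1-\max\{p,y\})}{\Phi(y)}\,q(y)\,dy$$
for the solution of $LU=q$ with $U(0)=U(1)=0$. A bar denotes an average over players.

## 3. Definition of Equilibrium

The horizon is $T\in(0,\infty]$.

**Definition 1.** A *Markov strategy* is a Borel function $\xi_i:[0,T)\times(0,1)\to[0,1]$. It is *pure* if its values lie in $\{0,1\}$.

Let $\mathcal W$ be the space of continuous functions on $[0,T)\times(0,1)$ whose weak derivatives $\partial_t,\partial_p,\partial_{pp}$ are square-integrable on compact sets. In the variable $\log(p/(1-p))$, the operator $L$ has a constant leading coefficient and a bounded drift. The theory of uniformly parabolic equations in one space dimension therefore applies:

**Proposition 2.** *Let $a(t,p)$ be Borel, with $0<a_0\le a\le a_1$.*

*(i) From each $(t,p)$ there is a diffusion with generator $aL$, unique in law. It stays in $(0,1)$ at finite times and, if $T=\infty$, converges to $0$ or $1$.*

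*(ii) It spends no time in Lebesgue-null sets, and Itô's formula holds for functions in $\mathcal W$ until it leaves a compact set.*

*(iii) If $f\in L^2$ has compact support, then $w(t,p)=E\int_t^Tf\,dt'$ belongs to $\mathcal W$, and $\partial_tw+aLw=-f$ a.e.*

*(iv) A family in $\mathcal W$ for which $w$ and $\partial_tw+aLw$ are uniformly bounded is locally equicontinuous, and its derivatives are bounded in $L^2$ on compact sets. Here $a$ may vary with $w$, within the bounds $a_0,a_1$.*

*Proof.* For existence and uniqueness see Stroock and Varadhan (1979, Exercise 7.3.3). The rest of (i) holds because the log-odds have bounded coefficients and $p$ is a bounded martingale. For (ii) see Krylov (1980, Chapter 2). Parts (iii) and (iv) are the $L^2$ theory for measurable coefficients in one space dimension (Krylov 1970), combined with (ii) and the Sobolev embedding. ■

A profile $\xi$ therefore has well-defined pay-offs
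$$u_i(t,p)=-E\int_t^T(e+\xi_ic)\,dt'.$$
For $T=\infty$ this is the objective of Bolton and Harris.

**Definition 3.** A profile of Markov strategies is an *equilibrium* iff no player can raise her pay-off at any $(t,p)$ by using another Markov strategy.

**Definition 4.** A vector $U=(U_1,\dots,U_N)$ of functions of $p$ is a *steady pay-off* iff there are equilibria, with horizons $T_m\to\infty$, whose pay-offs $u^m_i(t,p)$ converge to $U_i(p)$ locally uniformly on $[0,\infty)\times(0,1)$. We allow $T_m=\infty$.

## 4. Characterization of Best Responses

Consider the conditions
$$\partial_tu_i+XLu_i=e+\xi_ic,\qquad \xi_i\in\arg\max_{\alpha\in[0,1]}\alpha\,(Lu_i-c).\tag{1}$$
Then:

**Proposition 5.** *The pay-offs of an equilibrium belong to $\mathcal W$, satisfy (1) a.e., and obey $\mathcal Gn/x_0\le u_i\le0$.*

*Conversely, suppose that a profile $\xi$ and bounded functions $u_i\in\mathcal W$ satisfy (1) a.e. Suppose also that $u_i\to0$ uniformly as $t\to T$ if $T<\infty$, and uniformly as $p\to0$ or $1$ if $T=\infty$. Then $\xi$ is an equilibrium with pay-offs $u_i$.*

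*Proof.* Itô's formula for $\mathcal Gn$ gives $E\int Xn\,dt\le-\mathcal Gn(p)$ under any profile. Myopic play therefore guarantees $\mathcal Gn/x_0$.

Now take an equilibrium. Truncate the shortfall $e+\xi_ic$ to increasing compact sets and apply Proposition 2(iii) and (iv). In the limit, $u_i\in\mathcal W$ and the equation in (1) holds.

Let $\xi_i'$ equal $\mathbf 1\{Lu_i>c\}$ on a compact set and $\xi_i$ elsewhere, and put $f=(\xi_i'-\xi_i)(Lu_i-c)\ge0$. Since $u_i\le0$, Itô's formula and monotone convergence show that $\xi_i'$ earns at least $u_i+E\int f$. Hence $E\int f=0$ from every starting point, and $f=0$ a.e. by Proposition 2(iii). This proves the second part of (1).

For the converse, any deviation $\xi_i'$, with resulting intensity $X'$, satisfies $\partial_tu_i+X'Lu_i\le e+\xi_i'c$ a.e. Equality holds for $\xi_i'=\xi_i$. Apply Itô's formula up to the exit times from increasing compact sets. The terminal term tends to zero by bounded convergence. ■

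In particular, the equilibria of Bolton and Harris are equilibria in our sense, and their pay-offs are steady. By Proposition 2(iv), any sequence of periodic equilibria whose periods tend to zero also has a subsequence with a steady limit.

For $p<\hat p$, put
$$b_i=Lu_i/c,\qquad \gamma_i=\beta-\partial_tu_i/c .$$
Then (1) becomes
$$\gamma_i=Xb_i-\xi_i,\qquad \xi_i=1\text{ if }b_i>1,\qquad \xi_i=0\text{ if }b_i<1.\tag{2}$$
In other words, player $i$ experiments if $\gamma_i>X-\xi_i$ and refrains if $\gamma_i<X-\xi_i$. This is the rule of Bolton and Harris, with $\gamma_i$ in the place of $\beta$.

## 5. Three Schedules of Experimentation

Let $K(\beta)$ be a schedule of total experimentation, equal to $0$ for small $\beta$ and to $N$ for large $\beta$. A stationary profile that follows it has average pay-off $\mathcal Gq_K$, where
$$q_K=\frac{e+Kc/N}{x_0+K}=\frac cN+\frac{e-x_0c/N}{x_0+K}.\tag{3}$$
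More experimentation is therefore strictly better wherever $\beta>x_0/N$, which is the team threshold.

Define the *calendar schedule* by
$$K^C(\beta)=k-1+\frac{\big(\beta-(x_0+k-2)-\delta_k\big)^+}{1-\delta_k}\qquad\text{for }\beta\in[x_0+k-2,\;x_0+k-1],$$
where $1\le k\le N$. It equals $0$ below these intervals and $N$ above them.

The *stationary schedule* $K^S$ is given by the same formula with $1/k$ in place of $\delta_k$, the first ramp becoming a jump at $x_0$. The *bounding schedule* $K^B$ equals $\beta+1-x_0$ on $[x_0,x_0+N-2]$ and $K^C$ elsewhere. Write $q^S,q^C,q^B$ for the corresponding functions (3), and $U^S,U^C,U^B$ for the pay-offs.

Propositions 14 and 15 of Bolton and Harris (2000) say that $U^S$ is the highest average pay-off of a stationary equilibrium. We have $\delta_k<1/k$ for $k<N$ and $\delta_N=1/N$. Also, all three schedules vanish for $\beta\le x_0/N$. Hence
$$U^S<U^C\le U^B\ \text{ on }(0,1),\qquad 0\le K^B-K^C\le\delta_2<\frac1N+\frac1{x_0+2}.\tag{4}$$

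We shall need a geometric description of $K^C$. Put
$$X_k=x_0+k,\qquad \Gamma_k(b)=X_kb-k/N,\qquad \theta_k=1+1/N-\delta_k .$$
Then $1/N<\theta_1<\dots<\theta_N=1$, and
$$\Gamma_{k-1}(\theta_k)=x_0+k-2+\delta_k,\qquad \Gamma_k(\theta_k)=x_0+k-1 .$$
So, as $\beta$ increases, the point $(q^C/c,\beta)$ traces a staircase. It follows the line $\Gamma_0$ up to $b=\theta_1$, rises vertically to $\Gamma_1$, follows $\Gamma_1$ up to $b=\theta_2$, and so on, ending on $\Gamma_N$.

## 6. Construction of Equilibria

We first solve an equation for a common pay-off, in which the number of experimenters may be fractional. We then perturb the solution so that (1) holds exactly.

Fix a small $\eta>0$. Approximate the staircase by the continuous function
$$\Gamma(b)=\begin{cases}\Gamma_0(b),& b\le\theta_1+\eta,\\ \Gamma_k(b)+\eta\,(b-\theta_{k+1}),&\theta_k+2\eta\le b\le\theta_{k+1}+\eta,\quad 1\le k<N,\\ \Gamma_N(b),& b\ge1+2\eta,\end{cases}$$
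interpolated linearly in the gaps. Its slopes are at least $x_0$. Put
$$I_1=(\theta_1+\eta,\theta_2),\qquad I_k=(\theta_k,\theta_{k+1})\ \ (1<k<N),\qquad I_N=(1,1+2\eta).$$
For small $\eta$,
$$\Gamma_{k-1}<\Gamma<\Gamma_k\ \text{ on }I_k\qquad(1\le k\le N),\tag{5}$$
$$X_k-1<\Gamma_k<X_k\ \text{ on }I_k\cup I_{k+1}\qquad(1\le k<N).\tag{6}$$

Define $H(q,p)=c\,\Gamma(q/c)$ if $c>0$, and $H(q,p)=x_0q+Nq^+-c$ if $c\le0$. The function $H$ is Lipschitz, and its slope in $q$ is at least $x_0$. Let $H^{-1}$ be its inverse in $q$, and put
$$V=\mathcal G\big[H^{-1}(e(\cdot),\cdot)\big].$$
As $\eta\to0$, $H^{-1}(e,\cdot)$ converges uniformly to $q^C$, and the two agree outside a fixed compact subinterval of $(0,1)$. Hence $V\to U^C$ uniformly.

The function $V$ will serve for the infinite horizon. For finite horizons, let $\tau$ denote the time remaining. Then:

**Lemma 6.** *The problem*
$$w_\tau=H(Lw,p)-e,\qquad w(0,\cdot)=0$$
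*has a bounded continuous solution for which $w_\tau,w_p,w_{pp}$ are continuous when $\tau>0$. Moreover $-n\le w_\tau\le0$, and $w(\tau,\cdot)\to V$ uniformly as $\tau\to\infty$.*

*Proof.* In log-odds the equation is uniformly parabolic, with Lipschitz data and a bounded Lipschitz drift. Bounded viscosity sub- and supersolutions therefore obey the comparison principle, and Perron's method applies (Crandall, Ishii and Lions 1992).

Since $H(0,p)-e=-n$, the function $0$ is a supersolution, while $-\tau e$ and $-\tau(e+c)$ are subsolutions. So there is a solution with $-\tau n\le w\le0$. Adding an affine function of $p$ preserves solutions. Comparing $w(\cdot+\Delta,\cdot)$ with $w$, $w-\Delta e$ and $w-\Delta(e+c)$ gives
$$-\Delta n\le w(\tau+\Delta,p)-w(\tau,p)\le0 .$$

For regularity we differentiate in time, as in Kruzhkov (1967). The difference quotients in $\tau$ are bounded and, being multiples of differences of solutions, satisfy Pucci's extremal inequalities. The Krylov–Safonov estimate makes them locally Hölder, uniformly in $\Delta$ (Wang 1992). Hence $w_\tau$ and $q=H^{-1}(e+w_\tau,p)$ are locally Hölder.

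A test function that touches $w$ has time derivative $w_\tau$ at the point of contact. So $w$ is also a viscosity solution of the linear equation $\partial_\tau w-Lw=f$, with the given Hölder function $f=w_\tau-q$. Schauder theory shows that $w$ is classical.

Finally, $V\le0$ is a stationary solution, so $V\le w\le0$. Thus $w(\tau,\cdot)$ decreases to a limit $w_\infty$ that vanishes at $0$ and $1$, and $\int_\tau^{\tau+1}|w_\tau|\to0$ boundedly. The limit is convex, because $w_\tau\ge-n$ implies $Lw\ge0$. Averaging $Lw=H^{-1}(e+w_\tau,p)$ over $[\tau,\tau+1]$ gives $Lw_\infty=LV$. So $w_\infty=V$, and the convergence is uniform by Dini's theorem. ■

For the perturbations we use the coordinates $(t,\beta)$ on $\{p<\hat p\}$. Since $c$ and $c\beta$ are affine in $p$,
$$L(cv)/c=A(\beta)\,v_{\beta\beta},\qquad A=\tfrac12\Phi\,(d\beta/dp)^2>0 .$$
Call $Jv=(Av_{\beta\beta},-v_t)$ the *jet* of $v$. The jet of $(u_i-te)/c$ is $(b_i,\gamma_i)$.

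A *rectangle* will be an open coordinate rectangle with compact closure in $\mathbb R\times(0,\infty)$. A *trapezoid* will be a bounded open trapezoid in the $(b,\gamma)$-plane that has either two vertical sides or two horizontal sides, and whose other two sides have positive finite slope. We call these two sides, without their endpoints, the *slanted sides*. Then:

**Lemma 7.** *Let $v\in C^{1,2}(Q)$, where $Q$ is a rectangle, and suppose that $Jv$ takes values in a trapezoid $\mathcal U$. Then there is a continuous function $\varphi$, of arbitrarily small supremum norm, such that:*

*(i) $\varphi$ vanishes outside $Q$, and its weak derivatives $\varphi_t,\varphi_{\beta\beta}$ are bounded;*

*(ii) almost every point of $Q$ has a neighbourhood on which $J(v+\varphi)$ is constant and lies on a slanted side of $\mathcal U$.*

In other words, a small change in a function can move its jet to the slanted sides almost everywhere.

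*Proof.* Reverse time, so that $Jv=(Av_{\beta\beta},v_t)$. Let $O\subset Q$ be an open set on which $v$ is $C^{1,2}$ with jet in $\mathcal U$. We show how to achieve (ii) on a fixed fraction of $O$.

*Step 1: making the jet constant.* Cover at least half of $O$ by finitely many disjoint boxes of duration $r^2$ and width $r$, all inside a fixed compact subset of $O$. On each box choose a function of the form $P(t,\beta)=\gamma t+P_0(\beta)$ that has constant jet and matches $v$, $v_\beta$ and $Jv$ at the centre.

As $r\to0$ we have $J(v-P)=o(1)$ uniformly. It follows that $v-P=o(r^2)$ and, by interpolation, $(v-P)_\beta=o(r)$. Add to $v$ the function $P-v$, multiplied by a rescaled cut-off that equals $1$ on a central quarter of the box. The jet changes by $o(1)$, so it stays in $\mathcal U$. It is now constant on each of finitely many rectangles, which fill at least one eighth of $O$.

*Step 2: reaching a slanted side.* Consider one such rectangle, with jet $J_0$. Draw the line through $J_0$ parallel to the vertical or horizontal sides of $\mathcal U$. Let $J_0+d$ be the nearer of its two intersections with the slanted sides. Let $\kappa$ be the slope of that side, and let $\Lambda$ be the multiple of $\kappa b-\gamma$ with $\Lambda(d)=1$.

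If $j$ is close enough to the segment $[-d/2,d]$ and $\Lambda(j)<1$, then $J_0+j\in\mathcal U$. We construct a small, compactly supported $\varphi$ whose jet equals $d$ on at least one twentieth of the rectangle, and has these two properties on the rest.

Suppose first that $d=(0,d_2)$. Put $\varphi=d_2\,\psi(t)\chi(\beta)$, where:

- $\psi\le0$ is a compactly supported sawtooth of small amplitude, with slopes $-\frac12$ and $1$, the latter on at least a quarter of the time range;
- $\chi$ is a $C^2$ cut-off with values in $[0,1]$, equal to $1$ exactly on the middle half of the $\beta$-range, and concave where $\chi>\frac12$.

The jet is close to the segment, and
$$\Lambda(J\varphi)=\psi'\chi-\kappa A\psi\chi''.$$
Where $\chi>\frac12$ this is at most $\psi'\chi$. Where $\chi\le\frac12$ it is below $1$ if the amplitude is small. So $\Lambda(J\varphi)<1$ except where $\psi'=\chi=1$, and there $J\varphi=d$.

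Suppose next that $d=(d_1,0)$. Divide the middle half of the $\beta$-range into short intervals. On each, let $A\Psi''=1$ on the central fifth. On the two outer pieces let $A\Psi''$ be constant, with the constants chosen so that $\Psi$ and $\Psi'$ vanish at both ends of the interval. As the intervals shrink, these constants tend to $-\frac14$ and $\Psi\to0$ uniformly. Extend $\Psi$ by zero, and put
$$\varphi=d_1\big[\chi(t)\Psi(\beta)+\epsilon\,\omega(t)\zeta(\beta)\big],$$
where all factors have compact support, and:

- $\chi$ equals $1$ on the middle half of the time range and falls to $0$ along two short linear ramps;
- $\omega$ is piecewise linear, with slope $1$ on those ramps and slope $0$ between them;
- $\zeta$ is smooth and equals $1$ on the middle half of the $\beta$-range.

Choose $\epsilon$ small, and then make $|\chi'\Psi|\le\epsilon$. The jet is within $O(\epsilon)$ of the segment. On the middle half of the $\beta$-range,
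$$\Lambda(J\varphi)=\chi A\Psi''-(\chi'\Psi+\epsilon\omega')/\kappa .$$
On the ramps this is at most $\chi<1$. Between them $J\varphi=(A\Psi'')\,d$. In the rest of the rectangle $J\varphi=O(\epsilon)$. So $\varphi$ is as required.

*Step 3: iteration.* Property (ii) now holds on an open set that fills at least $1/160$ of $O$. Up to finitely many line segments, the remainder is an open set on which the new function is $C^{1,2}$ with jet in $\mathcal U$. Start from $O=Q$ and repeat the construction on each remainder, using summable supremum norms. The measure of the remainder tends to zero, and finished regions are never altered. All jets stay in the bounded set $\overline{\mathcal U}$, so the uniform limit satisfies (i) and (ii). ■

We can now construct the equilibria.

**Proposition 8.** *For every $\varepsilon>0$ there is $T_\varepsilon<\infty$ such that, for every $T\in(T_\varepsilon,\infty]$, some pure-strategy equilibrium satisfies*
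$$|u_i(t,p)-U^C(p)|<\varepsilon\qquad\text{for all }i,\text{ all }p\text{ and all }t\le T-T_\varepsilon .$$
*If $T=\infty$, the equilibrium can be chosen periodic in $t$, with any prescribed period, and such that $u_i(t,p)>U^S(p)$ for all $i$, $t$ and $p\in(0,1)$.*

*Proof.* Let $u(t,p)=w(T-t,p)$ if $T<\infty$, and $u=V$ if $T=\infty$. By Lemma 6, $u$ is within $\varepsilon/2$ of $U^C$ on the stated range if $\eta$ is small and $T_\varepsilon$ is large. Begin by giving every player the function $u$. For $p<\hat p$ the associated jet is $(b,\Gamma(b))$, where $b=Lu/c$.

*Step 1: regions that need no change.* Where $p\ge\hat p$ we have $Lu\ge0\ge c$, and (1) holds with everyone playing risky. The same profile satisfies (1) where $b\ge1+2\eta$. Where $b\le\theta_1+\eta$, (1) holds with everyone playing safe.

The sets $\{b=\theta_k\}$, $2\le k\le N$, are null. To see this, note that $\Gamma$ is affine near $\theta_k$. Near such a set $u$ therefore solves a linear parabolic equation with analytic coefficients, and is analytic in $p$. For fixed $t$, the accumulation points of $\{p:b(t,p)=\theta_k\}$ thus form an open and closed subset of $(0,\hat p)$. This subset is not the whole interval, because $\Gamma(b)\le\beta\to0$ as $p\to0$. So it is empty.

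What remains consists of the open sets $\{b\in I_k\}$. Up to null sets, write each as a countable union of disjoint rectangles whose closures lie inside it. We apply Lemma 7 repeatedly below. A perturbation $\varphi$ changes a pay-off function by $c\varphi$, and we choose the supremum norms of all these changes to sum to less than $\varepsilon/2$.

*Step 2: a whole number of experimenters.* On each rectangle in $\{b\in I_k\}$, apply Lemma 7 with
$$\mathcal U=\{(b,\gamma):b\in I_k,\ \Gamma_{k-1}(b)<\gamma<\Gamma_k(b)\},$$
as (5) permits. Make the same change for all players. Up to a null set we obtain countably many rectangles, on each of which the common jet is a constant $(b,\Gamma_j(b))$ with $j\in\{k-1,k\}$.

If $j=0$ then $b<1$, and (2) holds with everyone playing safe. If $j=N$ then $b>1$, and (2) holds with everyone playing risky.

*Step 3: assigning the roles.* Suppose that $0<j<N$. By (6), the players' jets are constants with
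$$X_j-1<\gamma_i<X_j,\qquad a_i:=X_jb_i-\gamma_i\in[0,1],\qquad \sum_ia_i=j.\tag{7}$$
Initially $a_i=j/N$. If the $a_i$ are not all integers, then two of them, say $a_1$ and $a_2$, lie in $(0,1)$. Apply Lemma 7 to $v=0$ and the trapezoid
$$|\gamma|<\epsilon,\qquad-\min\{a_1,1-a_2\}<X_jb-\gamma<\min\{1-a_1,a_2\}.$$
Add $c\varphi$ to $u_1$ and subtract it from $u_2$. For small $\epsilon$, (7) holds on each of the resulting rectangles, and at least one more $a_i$ is an integer there.

After at most $N$ rounds, every $a_i$ is $0$ or $1$. Put $\xi_i=a_i$. By (7), $b_i>1$ if $a_i=1$ and $b_i<1$ if $a_i=0$. So (2) holds.

*Step 4: verification.* Put $\xi=0$ on the remaining null set. The perturbations have compact supports in $(0,T)\times(0,\hat p)$, and their series converges uniformly. In each round their supports have disjoint interiors and their jets are uniformly bounded. Hence the final functions $u_i$ belong to $\mathcal W$ and have the same boundary behaviour as $u$. Proposition 5 shows that $\xi$ is an equilibrium with pay-offs $u_i$.

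If $T=\infty$, carry out the construction over one period and repeat it. Outside a compact interval of beliefs that does not depend on $\varepsilon$, the difference $u_i-U^S$ is affine on each side and vanishes at $0$ and $1$. On that interval it is positive for small $\varepsilon$, by (4). It is therefore positive everywhere. ■

## 7. Characterization of Maximal Pay-offs

At a given date the players' incentives $\gamma_i$ may be very unequal. We control this inequality through the quantity
$$D=\sum_i(b_i-\bar b)(\gamma_i-\bar\gamma).$$

**Lemma 9.** *Wherever (2) holds,*
$$D\ge K(\theta_1-\bar b)\qquad\text{and}\qquad XD\ge K(X-1-\bar\gamma).$$

*Proof.* Put $y_i=b_i-\bar b$ and $z_i=\xi_i-K/N$. Then $\gamma_i-\bar\gamma=Xy_i-z_i$, so
$$D=\frac{|Xy-z|^2}{X}+z\cdot y-\frac{|z|^2}X .$$
Since $\xi_i>0$ implies $b_i\ge1$, we have $z\cdot y=\xi\cdot y\ge K(1-\bar b)$. Also $|z|^2\le K(\min\{1,K\}-K/N)$. Hence
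$$D\ge K\left(1-\bar b-\frac{\min\{1,K\}-K/N}{X}\right).$$
The fraction is largest at $K=1$, where it equals $1-\theta_1$. This gives the first inequality. The second follows from $\min\{1,K\}\le1$ and $\bar\gamma=X\bar b-K/N$. ■

**Proposition 10.** *Every steady pay-off $U$ satisfies $L\bar U\ge q^B$ a.e.*

In other words, at almost no belief is the average pay-off generated more efficiently than it would be by constant total experimentation $K^B(\beta)$.

*Proof.* Take equilibria as in Definition 4. By Propositions 2(iv) and 5, $Lu_i^m\rightharpoonup LU_i$ and $\partial_tu_i^m\rightharpoonup0$ weakly in $L^2_{\rm loc}$. By interpolation, $\partial_pu_i^m$ converges strongly in $L^2_{\rm loc}$.

For $v\in\mathcal W$ we have the distributional identity
$$v_tv_{pp}=(v_tv_p)_p-\tfrac12(v_p^2)_t .$$
Its right-hand side passes to the limit along any fixed linear combination $v$ of the $u_i^m$. That limit is zero, because $U$ does not depend on $t$. Take $v=u_i^m-\bar u^m$ and $v=\bar u^m$, and put $B=L\bar U/c$. On $\{p<\hat p\}$ we obtain, in the sense of distributions,
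$$D^m\to0,\qquad \bar b^m\to B,\qquad\bar\gamma^m\to\beta,\qquad \bar b^m\bar\gamma^m\to B\beta.\tag{8}$$
We treat three ranges in turn, omitting the index $m$ from pointwise inequalities.

*The range $\beta\le x_0$.* Since $\bar\gamma-x_0\bar b=K(\bar b-1/N)$, Lemma 9 gives
$$(\theta_1-1/N)\,D+(\bar b-\theta_1)(\bar\gamma-x_0\bar b)\ \ge\ K(\bar b-\theta_1)^2\ \ge\ 0 .$$
Integrate against a non-negative test function. The term $-x_0\bar b^2$ is weakly upper semicontinuous, and the other terms on the left converge by (8). Hence $(B-\theta_1)(\beta-x_0B)\ge0$ a.e. It follows that $B\ge\min\{\theta_1,\beta/x_0\}$, which equals $q^B/c$ in this range.

*The range $x_0\le\beta\le x_0+N-2$.* Fix a number $g\ge x_0$ and define the constants
$$Y=g+1,\qquad K_0=Y-x_0,\qquad \mu=\frac{g-x_0/N}{Y}\in(0,1),\qquad \nu=\frac{(1-\mu)x_0}{Y}.$$
Put $S=\bar b-1/N-\mu$ and $R=\bar\gamma-g$. From $\bar\gamma-x_0/N=X(\bar b-1/N)$ we get $X-Y=(R-XS)/\mu$. Now
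$$K(X-1-\bar\gamma)=(K_0+X-Y)(X-Y-R).$$
Substituting for $X-Y$, we find that this equals
$$X\left[-\frac{K_0}{\mu}S+\frac{K_0(1-\mu)}{\mu Y}R-\frac{1+\nu}{\mu^2}SR\right]+\frac{X^2S^2+\nu R^2}{\mu^2}.$$
By Lemma 9, $D$ is at least the expression in square brackets. Every term of that expression converges by (8). So, almost everywhere,
$$0\ge-\frac{K_0}{\mu}\Big(B-\frac1N-\mu\Big)+(\beta-g)\left[\frac{K_0(1-\mu)}{\mu Y}-\frac{1+\nu}{\mu^2}\Big(B-\frac1N-\mu\Big)\right].$$
Outside a single null set this holds for all rational $g\ge x_0$, and hence for all real $g\ge x_0$. Taking $g=\beta$ gives
$$B\ge\frac1N+\frac{\beta-x_0/N}{\beta+1}=\frac{q^B}{c}.$$

*The range $\beta\ge x_0+N-2$, including $p\ge\hat p$.* If $L\bar u^m<c$, then some player plays safe, so $K\le N-1$. For $\eta>0$, let $k_\eta(q,p)$ equal $N-1$ for $q\le c-\eta$ and $N$ for $q\ge c$, and be linear in $q$ in between. Put
$$F(q,p)=x_0q+k_\eta(q,p)\,(q-c/N)^+ .$$
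Averaging (1) gives $e-\partial_t\bar u^m\le F(L\bar u^m,p)$. The slope of $F$ in $q$ lies in an interval $[x_0,C_\eta]$.

Let $q_\eta$ solve $F(q_\eta(p),p)=e(p)$. Given $[p_1,p_2]\subset(0,1)$, let $Z$ solve $LZ=q_\eta$ and agree with $\bar U$ at $p_1$ and $p_2$. Then
$$(\partial_t+aL)(\bar u^m-Z)\ge0$$
for some Borel $a$ with values in $[x_0,C_\eta]$.

Run the diffusion with generator $aL$ from date $0$ until it leaves $(p_1,p_2)$ or date $M$ is reached. The probability that it has not left by date $M$ is $O(1/M)$, uniformly in $m$. Apply Itô's formula, let $m\to\infty$, and then let $M\to\infty$. We obtain $\bar U\le Z$ on $[p_1,p_2]$. Since the interval is arbitrary, $L\bar U\ge q_\eta$. Finally, in the present range $q_\eta\to q^C=q^B$ as $\eta\to0$. ■

Combining the construction and the bound gives our main result:

**Proposition 11.** *Let $N\ge2$ and $x_0>0$.*

*(i) The vector $(U^C,\dots,U^C)$ is a steady pay-off. It is a limit of pure-strategy equilibrium pay-offs, both along finite horizons and with an infinite horizon. Moreover $U^C>U^S$ on $(0,1)$.*

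*(ii) Every steady pay-off satisfies $\bar U\le U^B$. The schedules $K^B$ and $K^C$ differ only on $(x_0,x_0+N-2)$, and by at most $\delta_2$.*

*(iii) Suppose that $N=2$. Then $U^C(p_0)$ is the highest average steady pay-off at every prior $p_0\in(0,1)$. A steady pay-off attains this maximum at one such prior iff $L\bar U=q^C$ a.e., in which case it attains the maximum at all of them.*

*Proof.* Part (i) follows from Proposition 8 and (4). By Proposition 10, $\bar U-U^B$ is convex. By Proposition 5, it vanishes at $0$ and $1$. It is therefore non-positive, and it vanishes at an interior point only if it vanishes identically. Together with (4), this proves (ii). It also proves (iii), because $K^B=K^C$ when $N=2$. ■

The gain over stationary play can be substantial. The calendar schedule becomes positive at
$$\beta=x_0\theta_1=\frac{x_0}{N}\cdot\frac{1+Nx_0}{1+x_0}.$$
As $x_0\to0$, the ratio of this threshold to the team threshold tends to $1$. For the stationary threshold $x_0$, the ratio is always $N$. Along the first ramp $q^S-q^C=c\,(\beta/x_0-\theta_1)$, and the contribution of the other ramps vanishes as $x_0\to0$. Integrating, we find
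$$\lim_{x_0\to0}\big(U^C(p)-U^S(p)\big)=\frac{2\sigma^2(s-l)}{(h-l)^2}\,(1-p)\left(1-\frac{1+\log N}{N}\right)>0 .$$

## 8. Conclusion

A long finite horizon leads to the objective of Bolton and Harris, but it supports strictly higher Markov equilibrium pay-offs than their stationary maximum. For two players, their welfare theorem has an exact counterpart among steady pay-offs, obtained by replacing $1/k$ with $\delta_k$. For any number of players, the same replacement yields an attainable limit pay-off, and its schedule is within $\delta_2$ of our bound.

Three questions remain open. The first is the exact maximal schedule on $(x_0,x_0+N-2)$ when $N\ge3$. The second is how much more can be achieved by equilibria whose pay-offs keep fluctuating over time, since Proposition 10 does not cover them. The third is whether the gain survives a limit on switching, since our strategies use infinitely many rectangles of dates and beliefs.
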